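# The Critical Drop Probability for Threshold Policies in Remote Estimation over Use-Dependent Packet-Drop Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a scalar Gauss–Markov process with pole $a$, estimated remotely for $N$ steps under a mean squared error cost. Packets are dropped with a probability set by a finite state machine, which is driven by the transmission decisions. Ward and Martins showed that a threshold policy is optimal among symmetric policies if every drop probability is below $1/(1+a^2(2N+1))$. We determine, to first order as $N\to\infty$, the largest bound under which this conclusion holds for all machines. The bound tends to $1-a^2$ if $|a|<1$. It has order $N^{-1/3}$ if $|a|=1$ and order $N^{-1/2}$ if $|a|>1$. In these two cases the leading coefficient is given by a variational formula, and for $|a|>1$ it oscillates periodically in $\log N$. We also give an explicit sufficient condition for every horizon, and show that batteries with deterministic harvesting and a common drop probability need no condition.

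## 1. Introduction

Using a link can change its quality, for instance by draining a battery or by tiring a human operator. Ward and Martins (2016) modeled this with *use-dependent packet-drop channels*, in which a finite state machine (FSM) tracks the transmission attempts and sets the probability of a drop.

A sensor that uses such a channel would like to follow a threshold policy, attempting a transmission exactly when the estimation error is large. For a scalar Gauss–Markov plant with pole $a$ and horizon $N$, Theorem 5 of Ward and Martins (2016), with the constant from its proof, states that such a policy is optimal among symmetric policies if

$$p_q<\frac{1}{1+a^2(2N+1)}\tag{1}$$

in every channel state $q$, where $p_q$ is the drop probability. Their simulations returned threshold policies far outside this range. This paper determines how far the range extends.

### 1.1 Outline of the main results

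All results concern scalar Gaussian plants and optimality among symmetric policies. Let $p^*(a,N)$ be the largest bound that can replace the right side of (1) for all channels.

The first result, Theorem 2, is an explicit sufficient condition that holds whenever (1) does. For $a=1.1$ and $N=20$, it raises the admissible drop probability from less than $0.02$ to $0.27$.

The second and main result, Theorem 4, states that as $N\to\infty$,

$$p^*(a,N)\sim\begin{cases}1-a^2, & |a|<1,\\ (\Gamma^2N)^{-1/3}, & |a|=1,\\ \omega_a(N)\,N^{-1/2}, & |a|>1.\end{cases}$$

The constant $\Gamma$ is defined by a Brownian stopping problem. We show that $0.38<\Gamma<0.93$, but have no closed form for it. The function $\omega_a$ is positive, continuous and periodic in $\log N$. The order $1/N$ in (1) is therefore improved for every $a\neq0$, and no further first-order improvement is possible. The channels that show this depend on $N$.

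Section 2 formulates the problem and Section 3 proves the two results. Section 4 treats energy harvesting and operator workload. The Appendix collects facts about concave functions.

### 1.2 Related Literature

In Lipsa and Martins (2009, 2011), threshold policies are obtained when transmissions have a fixed price. In Chakravorty and Mahajan (2020), the channel has a Markov state that the sensor cannot influence. In Nayyar et al. (2013), the sensor has a battery but no packets are dropped. In our setting, a failed attempt and a silent step lead to the same error but to different channel states, which is why thresholds can fail.

Drops and use dependence appear together in Lin et al. (2018), who study stabilizability, and in Leong et al. (2018) and Wang et al. (2021), who study covariance-based scheduling for a battery and for a two-state link, respectively. Jog et al. (2019) survey the area. For a general FSM and policies that observe the realized error, we know of no earlier improvement of (1).

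We take from Ward and Martins (2016) the dynamic program and the idea of comparing slopes with respect to the squared error. We add that the value functions are concave in the squared error, and that channels with rare drops correspond to stopping problems with bounded time-dependent penalties. The use of such penalties to induce a stopping rule is known from Kruse and Strack (2015).

## 2. Problem Formulation

### 2.1 Notation

Let $A=a^2$ and $\Sigma_k=\sum_{j=0}^{k-1}A^j$, with $\Sigma_0=0$. The variable $W$ is standard normal. The variable $\xi$ is chi-squared with three degrees of freedom, $F$ is its distribution function, and

$$\kappa=\max_{u>0}F(u)/u\approx0.214.$$

For functions on $[0,\infty)$, a prime denotes the right derivative, $\iota(x)=x$, $f^\pm=\max\{\pm f,0\}$, and

$$\mathcal Pf(x)=E\big[f\big((a\sqrt x+W)^2\big)\big].$$

We write $f\preceq g$ if $g-f$ is nondecreasing. The class $\mathbb K$ consists of the nonnegative, nondecreasing, concave, Lipschitz functions.

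### 2.2 Problem Formulation

The plant is $X_{n+1}=aX_n+W_n$, where $X_0$ is known and the $W_n$ are independent $\mathcal N(0,\sigma^2)$ variables. By scaling, we take $\sigma=1$.

**Definition 1.** A *channel* consists of a finite set of states, a known initial state $q_1$ and, for each state $q$, a drop probability $p_q\in[0,1]$ and two successors $q^0,q^1$. In state $Q_n=q$, the sensor attempts to send $X_n$ ($R_n=1$) or stays silent ($R_n=0$), and $Q_{n+1}=q^{R_n}$. The packet is delivered if $R_nC_n=1$. Given the plant trajectory and the past, $C_n$ equals $0$ with probability $p_q$ and $1$ otherwise.

The decision $R_n$ is a function of $X_1,\dots,X_n$ and $C_1,\dots,C_{n-1}$. The estimator observes the decisions and the delivered packets, and outputs the conditional mean $\hat X_n$. The cost is

$$\sum_{n=1}^NE\big[(X_n-\hat X_n)^2\big].$$

## 3. Structural Results

### 3.1 Definitions

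Let $\tilde X_0=X_0$. Let $\tilde X_n=X_n$ if a packet is delivered at time $n$, and $\tilde X_n=a\tilde X_{n-1}$ otherwise. The error before transmission is $S_n=X_n-a\tilde X_{n-1}$.

**Definition 2.** A policy is *symmetric* if $R_n$ is a function of $|S_1|,\dots,|S_n|$ and $C_1,\dots,C_{n-1}$. It is a *threshold policy* if $R_n=1$ exactly when $|S_n|\ge\tau_n(Q_n)$, for some $\tau_n(q)\in[0,\infty]$.

From now on, "optimal" means optimal among symmetric policies.

**Definition 3.** The *critical drop probability* $p^*(a,N)$ is the supremum of the $p\in[0,1]$ such that every channel with $\max_qp_q\le p$ has an optimal threshold policy.

Under a symmetric policy, negating the noise since the last delivery preserves the estimator's data and negates $X_n-\tilde X_n$. Hence $\hat X_n=\tilde X_n$. In the variable $x=S_n^2$, the dynamic program is $V_n=0$ for $n>N$ and, for $n\le N$,

$$\begin{aligned}
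G_n(\cdot,q)&=\iota+\mathcal PV_{n+1}(\cdot,q),\\
H_n(x,q)&=p_qG_n(x,q^1)+(1-p_q)G_n(0,q^1),\\
V_n(x,q)&=\min\{G_n(x,q^0),\,H_n(x,q)\}.
\end{aligned}\tag{2}$$

The advantage of an attempt is $\Delta_n(x,q)=G_n(x,q^0)-H_n(x,q)$, which is continuous in $x$. If every $\Delta_n(\cdot,q)$ is nondecreasing, then a threshold policy is optimal. On the other hand, suppose that

$$\Delta_1(0,q_1)>0>\Delta_1(\bar x,q_1)\quad\text{for some }\bar x>0.\tag{3}$$

Since $S_1$ is Gaussian, every threshold policy then takes a strictly inferior first action with positive probability, so none is optimal.

**Remark 1.** We follow the problem statement and the text of Ward and Martins (2016). Their displayed recursion has one additional terminal term, and their displayed definition of a threshold policy interchanges the two actions. Recursion (2) optimizes over all policies for the estimator $\tilde X_n$, so any wider notion of symmetry under which $\hat X_n=\tilde X_n$ gives the same results.

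### 3.2 A sufficient condition for every horizon

Throughout this section, $p$ is an upper bound on the drop probabilities. When $pA<1$, we set $\beta=p/(1-pA)$, so that $p(1+A\beta)=\beta$.

**Lemma 1.** For $n\le N$, the functions $V_n(\cdot,q)$ and $G_n(\cdot,q)$ belong to $\mathbb K$, and $G_n'\ge1$. If $pA<1$, then

$$G_n(x,q)\le(1+A\beta)x+\beta(N-n),\qquad V_n(x,q)\le\beta(x+N-n).$$

**Proof.** The class $\mathbb K$ is closed under minima, under nonnegative combinations and, by Lemma 10, under $\mathcal P$. This gives the first statement.

The bounds follow by backward induction from $G_N=\iota$. The bound on $G_n$ gives the bound on $V_n$, because $V_n\le H_n$ and $p(1+A\beta)=\beta$. The bound on $V_n$ gives the bound on $G_{n-1}$, because $\mathcal P\iota(x)=Ax+1$. ∎

**Theorem 2.** Let $\max_qp_q\le p$. A threshold policy is optimal if $p\Sigma_N\le1$. The same holds if $pA<1$ and, for some integer $k\ge1$,

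$$p\left[\Sigma_k+A^k\beta\left(1+\frac{\kappa N}{\Sigma_k}\right)\right]\le1.\tag{4}$$

The proof uses the following criterion, which is also needed for the main theorem.

**Lemma 3.** A threshold policy is optimal if there is a $k\ge1$ such that, for all $m\ge1$ and all $q$,

$$p\Big[\Sigma_k+\big(\mathcal P^kV_m(\cdot,q)\big)'(0)\Big]\le1.\tag{5}$$

**Proof.** We show by backward induction that every $\Delta_n(\cdot,q)$ is nondecreasing. Suppose this holds at all times after $n$. Since $V_m(\cdot,q)=G_m(\cdot,q^0)-\Delta_m(\cdot,q)^+$, we have

$$V_m(\cdot,q)\preceq\iota+\mathcal PV_{m+1}(\cdot,q^0)$$

for $n<m\le N$. The relation is trivial for $m>N$. By Lemma 10, $\mathcal P$ preserves $\preceq$. Iterating gives, for each $q$, a state $\bar q$ with

$$G_n(\cdot,q)\preceq\sum_{j<k}\mathcal P^j\iota+\mathcal P^kV_{n+k}(\cdot,\bar q).$$

The sum has slope $\Sigma_k$. Concavity and (5) give $pG_n'(x,q)\le pG_n'(0,q)\le1$ for all $x$ and $q$. Hence $\Delta_n'(x,q)=G_n'(x,q^0)-p_qG_n'(x,q^1)\ge0$. ∎

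**Proof of Theorem 2.** By (2) and Lemma 10, backward induction gives $G_n'\le\Sigma_{N-n+1}$ and $V_n'\le\Sigma_{N-n+1}$. Thus $\Delta_n'\ge1-p\Sigma_N$, which proves the first claim.

For the second claim, Lemma 1 gives $V_m(x,q)\le\beta x+\beta N$. Lemmas 10 and 11 then give $(\mathcal P^kV_m(\cdot,q))'(0)\le A^k\beta(1+\kappa N/\Sigma_k)$. So (4) implies (5). ∎

**Remark 2.** If $p$ satisfies (1), then $pA<1$ and $\beta<1$, so (4) holds with $k=1$. For $a=1.1$ and $N=20$, the right side of (1) is $1/50.61$, whereas (4) holds with $k=1$ and $p=0.27$.

### 3.3 The critical drop probability has three regimes

We first define the two coefficients in the main theorem.

A *step penalty of mesh $h$* is a function $\ell(t)=\ell_{\lceil t/h\rceil}$ on an interval $[0,Kh]$, where $\ell_0,\dots,\ell_K\in[0,1]$. For a standard Brownian motion $B$ started at $s$, let

$$\psi_\ell(s)=\inf_{\tau\le Kh}E\left[\int_0^\tau B_t^2\,dt+\ell(\tau)\right],\qquad \Gamma=\sup_{\ell,\ s>0}\frac{\psi_\ell(s)-\psi_\ell(0)}{s^2}.$$

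The infimum is over stopping times. The supremum is over step penalties of every mesh and length.

For $A>1$ and $b,t>0$, let

$$\Phi(b)=\sup\Big\{\sum_{i\in\mathbb Z}A^iF(u_i):\ u_i\ge u_{i+1}\ge0,\ \sum_{i\in\mathbb Z}A^iu_i\le b\Big\},$$

$$\pi(t)=\sup\{p>0:\ p\,\Phi((A-1)pt)\le1\},\qquad\omega_a(t)=\sqrt t\,\pi(t).$$

**Theorem 4.** Fix $a$ and let $N\to\infty$.

1. If $|a|<1$, then $p^*(a,N)\ge1-a^2$ for every $N$, and $p^*(a,N)\to1-a^2$.
2. If $|a|=1$, then $N^{1/3}p^*(a,N)\to\Gamma^{-2/3}$, and $185/486\le\Gamma\le2\sqrt\kappa$.
3. If $|a|>1$, then $\sqrt N\,p^*(a,N)-\omega_a(N)\to0$. The function $\omega_a$ is continuous and nonconstant, satisfies $\omega_a(a^4t)=\omega_a(t)$, and has minimum $(\kappa(a^2-1))^{-1/2}$.

The proof rests on four lemmas about a stopping problem. Let $Y_0=x,Y_1,\dots$ be the Markov chain with transition operator $\mathcal P$. It describes the squared error in the absence of deliveries. For nonnegative penalties $\lambda=(\lambda_0,\dots,\lambda_K)$, define

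$$J_\lambda(x)=\min_{0\le T\le K}E\Big[\sum_{j<T}Y_j+\lambda_T\Big],$$

where $T$ is a stopping time of any filtration in which $Y$ is Markov. Then $J_{(\lambda_0)}=\lambda_0$ and

$$J_\lambda=\min\{\lambda_0,\ \iota+\mathcal PJ_{(\lambda_1,\dots,\lambda_K)}\}.\tag{6}$$

In particular, $J_\lambda\in\mathbb K$, $J_\lambda\le\lambda_0$ and $J_\lambda'\le\Sigma_K$.

The first lemma approximates any channel by a stopping problem with penalties of size about $pN$. The second realizes any such stopping problem inside a channel.

**Lemma 5.** Let $A\ge1$, $pA<1$ and $\Lambda=\beta N\ge1$. For every $m$ and $q$, there is a $\lambda$ with entries in $[0,\Lambda]$ such that, for all $x$,

$$0\le V_m(x,q)-J_\lambda(x)\le(A+8)\beta(x+\Lambda).$$

**Proof.** For $m>N$, take $\lambda=(0)$. Otherwise let $K=N+1-m$, and let $q_{(j)}$ be the state reached from $q$ by $j$ silent steps. With $H_{N+1}=0$, recursion (2) is a stopping problem for the first attempt:

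$$V_m(x,q)=\min_{T\le K}E\Big[\sum_{j<T}Y_j+H_{m+T}(Y_T,q_{(T)})\Big].$$

Put $\lambda_j=H_{m+j}(0,q_{(j)})$. By Lemma 1, $\lambda_j\in[0,\Lambda]$ and

$$\lambda_j\le H_{m+j}(y,q_{(j)})\le\lambda_j+\beta(y+\Lambda).$$

Hence $0\le V_m(x,q)-J_\lambda(x)\le\beta(EY_T+\Lambda)$, where $T$ is optimal for $J_\lambda(x)$.

This $T$ satisfies $E\sum_{j<T}Y_j\le\Lambda$. Given the past, each $Y_j$ with $j\ge1$ exceeds $1$ with probability at least $\Pr(|W|>1)>1/4$. Therefore

$$\tfrac14ET\le E\sum_{j=1}^T\mathbf 1\{Y_j>1\}\le1+\Lambda\le2\Lambda.$$

Optional stopping now gives $EY_T=x+E\sum_{j<T}((A-1)Y_j+1)\le x+(A+7)\Lambda$. ∎

**Lemma 6.** Let $0<p\le1$, and let $\lambda=(\lambda_0,\dots,\lambda_K)$ satisfy

$$\max_j\lambda_j<p(N-K-2),\qquad p\big[1+(\mathcal PJ_\lambda)'(0)\big]>1.$$

Then some channel with $\max_qp_q\le p$ has no optimal threshold policy. In particular, $p^*(a,N)\le p$.

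**Proof.** In an absorbing state $q$ with drop probability $r$, it is optimal to attempt at every step. So $G_n(0,q)$ is continuous in $r$, vanishes at $r=0$, and is at least $r(N-n)$. For $n\le K+2$, any value in $[0,p(N-K-2)]$ is therefore attained with some $r\le p$.

Put $f=\mathcal PJ_\lambda$, so that $f(0)\le\lambda_0$. Choose $\bar x>0$ such that

$$\eta=p\big(\bar x+f(\bar x)-f(0)\big)-\bar x>0.$$

Then choose $\mu$ with $f(0)<\mu<\min\{f(0)+\eta,\ p(N-K-2)\}$. The channel is built as follows.

- The initial state has drop probability $p$. Silence leads to a state $z$, and an attempt leads to a state $w_0$.
- State $z$ has drop probability $0$. Both actions lead to an absorbing state with $G_2(0,\cdot)=\mu$.
- States $w_0,\dots,w_K$ have drop probability $0$. An attempt in $w_j$ leads to an absorbing state with $G_{j+2}(0,\cdot)=\lambda_j$. Silence leads to $w_{j+1}$ if $j<K$, and to the same state as an attempt if $j=K$.

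By (2) and (6), $V_2(\cdot,z)=\mu$ and $V_2(\cdot,w_0)=J_\lambda$. Thus

$$\Delta_1(x,q_1)=\mu-f(0)+x-p\big(x+f(x)-f(0)\big),$$

which satisfies (3). ∎

The next two lemmas approximate $J_\lambda$ when the penalties are large.

**Lemma 7.** Let $A=1$, let $\ell$ be a step penalty of mesh $h\le1$, and let $\lambda_j=\ell_j/h^2$. Then

$$\big|J_\lambda(x)-h^{-2}\psi_\ell(\sqrt{hx})\big|\le x+3/h.$$

**Proof.** Put $s^2=hx$ and realize the chain as $Y_j=B_{jh}^2/h$. Then $h^2J_\lambda(x)$ is the minimum of $E[h\sum_{jh<\tau}B_{jh}^2+\ell(\tau)]$ over stopping times $\tau$ with values in $\{0,h,\dots,Kh\}$. For such a grid time,

$$E\int_0^\tau B_t^2\,dt=E\Big[h\sum_{jh<\tau}B_{jh}^2\Big]+\frac h2E\tau.\tag{7}$$

For every bounded stopping time, Itô's formula and Jensen's inequality give

$$6E\int_0^\tau B_t^2\,dt=EB_\tau^4-s^4\ge(s^2+E\tau)^2-s^4\ge(E\tau)^2.\tag{8}$$

In the definition of $\psi_\ell$, it suffices to consider times of cost at most $1$. By (8), these have $E\tau\le\sqrt6$. Rounding such a time up to the grid preserves the penalty and adds at most $h(s^2+E\tau)+h^2/2\le h(s^2+3)$ to the cost. By (7), $h^2J_\lambda(x)\le\psi_\ell(s)+h(s^2+3)$.

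Conversely, (7) and (8) show that the optimal grid time satisfies $(E\tau)^2\le6+3E\tau$, so $E\tau<6$. By (7), $\psi_\ell(s)\le h^2J_\lambda(x)+3h$. ∎

**Lemma 8.** Let $A>1$ and $\phi_\lambda(x)=\min_{0\le j\le K}(\Sigma_jx+\lambda_j)$. There are numbers $\varepsilon_k\to0$, depending only on $a$ and $k$, such that every $\lambda$ with entries in $[0,\Lambda]$ satisfies

$$\big|(\mathcal P^kJ_\lambda)'(0)-(\mathcal P^k\phi_\lambda)'(0)\big|\le\varepsilon_k\Lambda.$$

**Proof.** Let $x>0$. Since $EY_j\le A^j(x+1/(A-1))$, deterministic times give

$$J_\lambda(x)\le\Big(1+\frac1{(A-1)x}\Big)\phi_\lambda(x).$$

Now write $Y_j=A^j(\sqrt x+\sum_{i=1}^ja^{-i}W_i)^2$. Put $\zeta=\sum_{i\ge1}|a|^{-i}|W_i|$ and $\theta=((1-\zeta/\sqrt x)^+)^2\le1$. Then $Y_j\ge\theta A^jx$, so every stopping rule costs at least $\theta\phi_\lambda(x)$ on each path. Hence

$$J_\lambda(x)\ge(1-2E\zeta/\sqrt x)\,\phi_\lambda(x).$$

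Both functions take values in $[0,\Lambda]$. Thus $|J_\lambda(x)-\phi_\lambda(x)|\le\Lambda\min\{1,c/\sqrt x\}$ for a constant $c=c(a)$. By formula (14) of the Appendix and $A^k/\Sigma_k\le A$, we may take

$$\varepsilon_k=\frac A2E\Big[(W^2+1)\min\Big\{1,\frac{c}{\sqrt{\Sigma_k}\,|W|}\Big\}\Big].$$

This tends to zero by dominated convergence. ∎

**Proof of Theorem 4.**

*Part 1.* The lower bound follows from Theorem 2, since $\Sigma_N\le1/(1-A)$.

For the upper bound, let $1-A<p\le1$ and choose $K$ with $p\Sigma_{K+1}>1$. Let $\lambda_j=\Lambda$ for $j<K$ and $\lambda_K=0$. Then

$$E\min\Big\{\Lambda,\sum_{j<K}Y_j\Big\}\le J_\lambda(x)\le E\sum_{j<K}Y_j.$$

By monotone convergence, $1+\mathcal PJ_\lambda(1)-\mathcal PJ_\lambda(0)\to1+A\Sigma_K=\Sigma_{K+1}$ as $\Lambda\to\infty$. By concavity, $p[1+(\mathcal PJ_\lambda)'(0)]>1$ for some fixed $\Lambda$. Lemma 6 gives $p^*(a,N)\le p$ for all large $N$.

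*Part 2, positivity of $\Gamma$.* Let $\ell=1$ on $[0,2/3]$ and $\ell=0$ on $(2/3,4/3]$. Stopping just after time $2/3$ gives $\psi_\ell(0)\le2/9$.

The integral $I=\int_0^tB_u^2\,du$ has mean $s^2t+t^2/2$ and variance $(4s^2t^3+t^4)/3$. For $t=2/3$ and $s^2=1/2$,

$$\psi_\ell(s)\ge E\min\{I,1\}\ge EI-\tfrac14EI^2=\tfrac59-\tfrac{139}{972}.$$

Hence $\Gamma\ge185/486$.

*Part 2, upper bound.* Let $0<\gamma<\Gamma$, and let $p=cN^{-1/3}$ with $\gamma c^{3/2}>1$. Fix $\ell$ and $s$ with $\psi_\ell(s)-\psi_\ell(0)>\gamma s^2$.

If $\ell$ has mesh $h_0$, it also has mesh $h=h_0/i$ for every positive integer $i$, with $K$ proportional to $1/h$. Take the largest $i$ for which $h^{-2}<p(N-K-2)$. Then $K=O(N^{1/3})$ and $h^{-2}\sim pN$.

Let $\lambda$ be as in Lemma 7, and put $\bar x=s^2/h$. Since $J_\lambda$ is $K$-Lipschitz,

$$|\mathcal PJ_\lambda(x)-J_\lambda(x)|\le K(2\sqrt x+1)=O(h^{-3/2})\quad\text{for }x\le\bar x.$$

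For large $N$, concavity and Lemma 7 give

$$(\mathcal PJ_\lambda)'(0)\ge\frac{\mathcal PJ_\lambda(\bar x)-\mathcal PJ_\lambda(0)}{\bar x}\ge\frac{\psi_\ell(s)-\psi_\ell(0)}{hs^2}-O(h^{-1/2})\ge\frac\gamma h.$$

Since $p\gamma/h\to\gamma c^{3/2}>1$, Lemma 6 applies. Thus $\limsup N^{1/3}p^*\le\gamma^{-2/3}$.

For any $c>0$, the left side of (4) with $p=cN^{-1/3}$ and $k=\lceil\sqrt{\kappa pN}\rceil$ tends to $2\sqrt\kappa\,c^{3/2}$. So $\liminf N^{1/3}p^*\ge(2\sqrt\kappa)^{-2/3}$. Letting $\gamma\uparrow\Gamma$ shows that $\Gamma\le2\sqrt\kappa$ and $\limsup N^{1/3}p^*\le\Gamma^{-2/3}$.

*Part 2, lower bound.* Let $p=cN^{-1/3}$ with $\Gamma c^{3/2}<1$, and put $\Lambda=\beta N$. Both $\sqrt\Lambda$ and $\beta\Lambda$ are $O(N^{1/3})$. Apply concavity, Lemma 5, and Lemma 7 with $h=\Lambda^{-1/2}$. Uniformly over channels, $m$, $q$ and $x>0$, we obtain

$$V_m'(x,q)\le\frac{V_m(x,q)-V_m(0,q)}x\le\Gamma\sqrt\Lambda+O(1)+\frac{O(N^{1/3})}x.$$

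Take $k=\lceil N^{1/6}\rceil$. By (14) and $E[1/\xi]=1$, the left side of (5) is at most $p(\Gamma\sqrt\Lambda+O(N^{1/6}))$. This tends to $\Gamma c^{3/2}<1$. By Lemma 3, $p^*\ge p$ for large $N$, which completes Part 2.

*Part 3, preliminaries.* Lemma 12 proves the stated properties of $\omega_a$. They imply that $\pi(N)$ has exact order $N^{-1/2}$, so it suffices to show $p^*\sim\pi(N)$. Fix $\delta>0$. The constants in $O(\cdot)$ below depend only on $a$, $\delta$ and $k$.

The function $\phi_\lambda$ is bounded, concave and piecewise linear, with slopes among $\Sigma_0,\dots,\Sigma_K$. For $0\le j<K$, let $v_j$ be the length of the interval $\{\phi_\lambda'\ge\Sigma_{j+1}\}$. The $v_j$ are nonincreasing, and

$$\phi_\lambda(x)=\phi_\lambda(0)+\sum_{j<K}A^j\min\{x,v_j\}.$$

Conversely, any nonincreasing nonnegative $v_0,\dots,v_{K-1}$ arises in this way from $\lambda_i=\sum_{j=i}^{K-1}A^jv_j$. Put $u_{k+j}=v_j/\Sigma_k$. Then (14) gives

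$$(\mathcal P^k\phi_\lambda)'(0)=\sum_{i=k}^{k+K-1}A^iF(u_i),\qquad\sum_{i=k}^{k+K-1}A^iu_i=\frac{A^k}{\Sigma_k}\big(\lambda_0-\phi_\lambda(0)\big).\tag{9}$$

Note that $A^k/\Sigma_k$ decreases to $A-1$.

*Part 3, lower bound.* Let $p=\pi(N)/(1+\delta)^2$ and $\Lambda=\beta N\sim pN$. Then $p\Lambda$ and $\beta\Lambda$ stay bounded. Fix $k$ such that

$$A^k/\Sigma_k<(1+\delta)(A-1),\qquad\varepsilon_k\limsup_N p\Lambda<\delta/(1+\delta).$$

For any channel, $m$ and $q$, Lemmas 5 and 8 and formula (14) give a $\lambda$ with entries in $[0,\Lambda]$ such that

$$\big(\mathcal P^kV_m(\cdot,q)\big)'(0)\le(\mathcal P^k\phi_\lambda)'(0)+\varepsilon_k\Lambda+O(1).$$

In (9), replace each $u_i$ by $\min\{u_i,\sqrt\Lambda\}$. The first sum decreases by at most $\sum_{i:u_i>\sqrt\Lambda}A^i\le A\sqrt\Lambda$. Extend the sequence by $u_i=\sqrt\Lambda$ for $i<k$ and by $u_i=0$ for $i\ge k+K$. It is now nonincreasing on $\mathbb Z$, and for large $N$,

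$$\sum_{i\in\mathbb Z}A^iu_i\le A^k\Lambda/\Sigma_k+O(\sqrt\Lambda)\le(A-1)(1+\delta)pN.$$

The left side of (5) is therefore at most

$$p\,\Phi\big((A-1)(1+\delta)pN\big)+\varepsilon_kp\Lambda+o(1).$$

Since $(1+\delta)p<\pi(N)$, the first term is at most $1/(1+\delta)$. So (5) holds for large $N$, and $p^*\ge\pi(N)/(1+\delta)^2$.

*Part 3, upper bound.* Let $p=(1+\delta)^2\pi(N)$, $\Lambda=pN/(1+\delta)$ and $b=(A-1)\Lambda$. Since $p/(1+\delta)>\pi(N)$, we have $p\Phi(b)>1+\delta$. Fix $k$ with $\varepsilon_k\limsup_N p\Lambda<\delta$, and let $K=\lceil\sqrt N\rceil$.

Let $(u_i)$ attain $\Phi(b)$, and let $\lambda$ correspond to $v_j=\Sigma_ku_{k+j}$ for $0\le j<K$. The entries of $\lambda$ are at most $\Sigma_kA^{-k}b\le\Lambda$. The terms of $\Phi(b)$ omitted from the first sum in (9) add up to at most

$$\sum_{i<k}A^i+\sum_{i\ge K}A^i(bA^{-i})^{3/2}=O(1),$$

because $F(u)\le u^{3/2}$. By Lemma 8, $(\mathcal P^kJ_\lambda)'(0)\ge\Phi(b)-\varepsilon_k\Lambda-O(1)$.

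Form $\tilde\lambda$ by placing $k-1$ copies of $\lambda_0$ in front of $\lambda$. By (6), each added copy turns a function $f\le\lambda_0$ into one that lies between $\mathcal Pf$ and $\iota+\mathcal Pf$. Hence

$$0\le J_{\tilde\lambda}-\mathcal P^{k-1}J_\lambda\le\sum_{j<k-1}\mathcal P^j\iota.$$

By (14), $(\mathcal PJ_{\tilde\lambda})'(0)\ge\Phi(b)-\varepsilon_k\Lambda-O(1)$. So $p(\mathcal PJ_{\tilde\lambda})'(0)>1$ for large $N$. Also $\Lambda<p(N-K-k-1)$ for large $N$. Lemma 6, applied to $\tilde\lambda$, gives $p^*\le(1+\delta)^2\pi(N)$. Since $\delta$ was arbitrary, the proof is complete. ∎

## 4. Applications

Theorem 4 describes the worst channel, and particular channels can behave better. We examine the two settings that Ward and Martins (2016) studied numerically.

### 4.1 Energy harvesting channels

A battery holds $q\in\{0,\dots,M\}$ units of energy, and an attempt uses $d$ units, where $1\le d\le M$. A silent step harvests one unit, so $q^0=\min\{q+1,M\}$. For $q\ge d$, we have $q^1=q-d$ and $p_q=p$. For $q<d$, an attempt has no effect, so $q^1=q^0$ and $p_q=1$.

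Ward and Martins observed thresholds numerically for $M=4$, $d=2$ and $p=0.3$. The next theorem covers that case. Leong et al. (2018) prove a similar double monotonicity for covariance-based scheduling.

**Theorem 9.** For this channel, with any $a$, $N$ and $p\in[0,1]$, there is an optimal threshold policy whose thresholds $\tau_n(q)$ are nonincreasing in $q$.

**Proof.** We suppress the argument $x$. Put $\mathcal Rf=pf+(1-p)f(0)$, $G_n(M+1)=G_n(M)$ and $D_n(q)=G_n(q)-G_n(q+1)$. Then $\Delta_n(q)=0$ for $q<d$, and $\Delta_n(q)=G_n(q+1)-\mathcal RG_n(q-d)$ for $q\ge d$. We prove by backward induction that:

- (a) $D_n(q)$ is nonnegative and nondecreasing in $x$;
- (b) $\Delta_n(q)$ is nondecreasing in $x$;
- (c) $\Delta_n(q+1)-\Delta_n(q)=\mathcal RD_n(q-d)-D_n(q+1)\ge0$ for $d\le q<M$.

Properties (b) and (c) give the theorem, with $\tau_n(q)=\infty$ for $q<d$. All three hold at $n=N$, where $G_N=\iota$.

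Assume them at time $n$. For $q<M$, put $\mu(q)=V_n(q)-V_n(q+1)$. Then

$$\mu(q)=D_n(q+1)+\Delta_n(q+1)^+-\Delta_n(q)^+\ge D_n(q+1).\tag{10}$$

For $q\ge d$, property (c) turns this into

$$\mu(q)=\min\{D_n(q+1)+\Delta_n(q+1)^+,\ \mathcal RD_n(q-d)\}.\tag{11}$$

By (10) for $q<d$ and by (11) for $q\ge d$, $\mu(q)$ is nonnegative and nondecreasing. Since $D_{n-1}(q)=\mathcal P\mu(q)$ and $D_{n-1}(M)=0$, property (a) holds at time $n-1$.

For $q+1=M$, property (c) at time $n-1$ follows from (a). For $q+1<M$, (11) and (10) give

$$\mu(q+1)\le\mathcal RD_n(q+1-d)\le\mathcal R\mu(q-d).$$

Apply $\mathcal P$, and note that $\mathcal P\mathcal Rf\le\mathcal R\mathcal Pf$ for nondecreasing $f$. This proves (c).

Finally, let $q\ge d$. Up to an additive constant, $\Delta_{n-1}(q)$ equals $(1-p)\iota+\mathcal P[V_n(q^0)-pV_n(q-d)]$. We have

$$V_n(q^0)=\mathcal RG_n(q^0-d)-\Delta_n(q^0)^-,\qquad V_n(q-d)=G_n(q-d+1)-\Delta_n(q-d)^+.$$

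Up to a constant, the bracket is therefore

$$-\Delta_n(q^0)^-+p\,\Delta_n(q-d)^++\mathbf 1\{q=M\}\,pD_n(M-d).\tag{12}$$

Each term is nondecreasing, so (b) follows from Lemma 10. ∎

### 4.2 Operator workload

Ward and Martins found thresholds for every drop profile they simulated on a five-state workload machine, and suggested its simple dynamics as the reason. Birth–death dynamics alone do not guarantee this.

Let the workload $q\in\{0,\dots,4\}$ rise by one after a request and fall by one otherwise, saturating at both ends. Take $a=1.1$, $N=3$, $q_1=2$ and

$$(p_0,\dots,p_4)=(1,\ 0,\ 0.8,\ 0.5,\ 0).$$

Recursion (2) gives $V_3(x,q)=p_qx$, $V_2(x,1)=0.8$ and $V_2(x,3)=0.5x$. Hence

$$\Delta_1(x,2)=0.3-0.284\,x.$$

A request at the first step is optimal only for small errors, and by (3) no threshold policy is optimal. This drop profile is not monotone in the workload, and we leave the monotone case open.

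## 5. Conclusion

For scalar Gaussian plants, we found to first order in the horizon the largest drop probability that makes thresholds optimal among symmetric policies on every use-dependent channel. It stays positive for stable plants, and decays as $N^{-1/3}$ for marginally stable plants and as $N^{-1/2}$ for unstable ones. We have not determined the numerical value of $\Gamma$, and we have not treated asymmetric policies.

## Appendix A. Concave Functions of the Squared Error

**Lemma 10.** Let $f$ be Lipschitz on $[0,\infty)$ and let $k\ge1$. Let $\nu$ be Poisson with mean $A^kx/(2\Sigma_k)$, and let $\chi_r^2$ denote an independent chi-squared variable with $r$ degrees of freedom. Then

$$(\mathcal P^kf)'(x)=A^kE\big[f'(\Sigma_k\chi^2_{3+2\nu})\big],\tag{13}$$

$$(\mathcal P^kf)'(0)=A^kE[f'(\Sigma_k\xi)]=\frac{A^k}{2\Sigma_k}E\big[(W^2-1)f(\Sigma_kW^2)\big].\tag{14}$$

Consequently, $\mathcal P$ maps $\mathbb K$ into itself and preserves $\preceq$ between Lipschitz functions.

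**Proof.** We have $\mathcal P^kf(x)=Ef((a^k\sqrt x+\sqrt{\Sigma_k}W)^2)$. By the Poisson mixture representation of the noncentral chi-squared law (Johnson et al., 1995, Ch. 29), the argument of $f$ is distributed as $\Sigma_k\chi^2_{1+2\nu}$. Thus $\mathcal P^kf(x)=Ec_\nu$, where $c_j=Ef(\Sigma_k\chi^2_{1+2j})=O(1+j)$. Termwise differentiation gives

$$(\mathcal P^kf)'(x)=\frac{A^k}{2\Sigma_k}E[c_{\nu+1}-c_\nu].$$

Integration by parts shows that $\Pr(\chi^2_{r+2}>u)-\Pr(\chi^2_r>u)$ is twice the density of $\chi^2_{r+2}$ at $u$. Hence $c_{j+1}-c_j=2\Sigma_kEf'(\Sigma_k\chi^2_{3+2j})$, which proves (13).

The density of $\chi_3^2$ at $u$ is $u$ times that of $\chi_1^2$. So $c_1=E[W^2f(\Sigma_kW^2)]$, which gives (14).

Finally, $\chi^2_{3+2\nu}$ is stochastically nondecreasing in $x$. So (13) is nonnegative when $f'$ is, and nonincreasing when $f'$ is. ∎

**Lemma 11.** If $f\in\mathbb K$ and $f(x)\le\beta x+\Lambda$ for all $x$, then $Ef'(t\xi)\le\beta+\kappa\Lambda/t$ for all $t>0$.

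**Proof.** The function $g=(f'-\beta)^+$ is nonincreasing. If $g(x)>0$, then $\int_0^xg=f(x)-f(0)-\beta x\le\Lambda$. Hence $\int_0^\infty g\le\Lambda$.

For $y>0$, the set $\{g>y\}$ is an initial interval of $[0,\infty)$, of length $l(y)$ say. Therefore

$$Eg(t\xi)=\int_0^\infty F(l(y)/t)\,dy\le\frac\kappa t\int_0^\infty l(y)\,dy\le\frac{\kappa\Lambda}t.$$

Since $f'\le\beta+g$, the claim follows. ∎

**Lemma 12.** Let $A>1$. The supremum defining $\Phi$ is attained, and $\omega_a$ has the properties stated in Theorem 4.

**Proof.** A feasible sequence satisfies $u_i\le bA^{-i}$. So $A^iF(u_i)$ is at most $A^i\min\{1,(bA^{-i})^{3/2}\}$, which is summable over $\mathbb Z$. A maximizing sequence has a coordinatewise convergent subsequence. Its limit is feasible by Fatou's lemma and optimal by dominated convergence.

The function $\Phi$ is positive and nondecreasing, with $\Phi(b)\le\kappa b$. Shifting the index gives $\Phi(Ab)=A\Phi(b)$. Hence $0<\pi(t)<\infty$ and $\pi(A^2t)=\pi(t)/A$, so $\omega_a(a^4t)=\omega_a(t)$.

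The function $\pi$ is nonincreasing, while $t\pi(t)=\sup\{y:y\Phi((A-1)y)\le t\}$ is nondecreasing. These two facts force $\pi$, and hence $\omega_a$, to be continuous.

The function $uF'(u)-F(u)$ starts at $0$, increases on $(0,1)$ and then decreases to $-1$. So $F(u)/u$ has a unique maximizer $u^*$. By attainment, $\Phi(b)=\kappa b$ holds exactly when some feasible sequence with values in $\{0,u^*\}$ exhausts the budget. This means that $b=u^*A^j/(A-1)$ for some $j\in\mathbb Z$.

The bound $\Phi(b)\le\kappa b$ gives $\omega_a^2\ge1/(\kappa(A-1))$. Since $b\Phi(b)$ is strictly increasing, at $t=b\Phi(b)/(A-1)$ we have

$$\omega_a(t)^2=\frac b{(A-1)\Phi(b)}.$$

This equals $1/(\kappa(A-1))$ for the values of $b$ just identified, and is strictly larger for all others. ∎
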